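\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\opt}{opt}
\allowdisplaybreaks

\begin{document}

\title{Structured Optimization With Feasible Set Privacy\\ on a Long Ring: Communication, Error and Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether simple constraints make private distributed optimization cheap. We use the ring model of Meel and Ulukus, in which $N$ agents hold feasible sets in an alphabet of $K$ points and messages travel along parallel chains of replicated databases. No single database may learn anything about the other agents, different agents share no randomness, and message lengths are fixed. We study the cost per hop as $N\to\infty$, over all schemes, linear or not. For linear constraints on a grid and a linear objective without ties, the zero-error cost is exactly $2(K-1)$ bits, for any number of passes around the ring and any fixed number (at least two) of databases per agent. Without privacy, $O(\log^2K)$ bits suffice in fixed dimension. We then allow error $\epsilon$, and leakage $\epsilon$ to the leader. For one-dimensional threshold constraints and constant $\epsilon$, the cost is $\Theta(K)$ with one pass and $K^{1/(p+1)}$ with a fixed number $p\geq2$ of passes. For the linear problem in fixed dimension with unlimited passes, it is $\min\{K,\log(1/\epsilon)\}$. The last two expressions are tight up to factors polylogarithmic in $K$, and the schemes attaining them use polylogarithmically many databases. Our converses apply to every family of feasible sets and every objective, through the number of times that added constraints can change the solution set.
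\end{abstract}

\section{Introduction}

Distributed optimization with feasible set privacy (DOFSP) was introduced by Meel and Ulukus \cite{MU}. Each of $N$ agents holds a private subset of an alphabet of $K$ points. One agent, the \emph{leader}, has to learn the points of the intersection that minimize a public objective, and nothing more. As in information-theoretic private set intersection (PSI) \cite{WBU1,WBU2}, each of the other agents replicates its set on non-colluding databases. In the \emph{ring setup} of \cite{MU}, database $j$ of an agent sends messages only to database $j$ of the next agent. We call such a chain of databases a \emph{lane}. The lanes meet only at the leader.

The schemes of \cite{MU} represent sets by incidence vectors, and the ring scheme sends about $2K$ field symbols per hop in the worst case. For arbitrary sets, a cost of order $K$ is forced by set disjointness even without privacy \cite{KS}. The feasible sets of optimization problems, however, are rarely arbitrary. In the opening example of \cite{MU}, each is given by one linear inequality on a grid, which takes $O(\log K)$ bits to describe. The incidence vector is then exponentially longer than the input. Meel and Ulukus give no converse. They observe that additional databases do not improve their ring scheme, and suggest that restricting the objective might lower the cost. We restrict both the objective and the constraints, and determine how much can be saved.

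There is reason to expect large savings. In private information retrieval (PIR) \cite{CGKS}, the simplest two-database scheme also shares a vector of length $K$, yet $K^{o(1)}$ bits suffice \cite{DG}. Lanes also resemble the non-communicating agents of Dolev et al.\ \cite{DGGK,DGGKY}, who privately run a finite automaton on a common input stream. Those works give constructions whose cost is at least linear in the number of states. The ring is more powerful than their model, because the leader can combine the lanes and start another \emph{pass} that depends on what it has seen. Much of this paper concerns the value of this interaction.

Our contributions are as follows. All costs are in bits per hop, in the limit $N\to\infty$ with the other parameters fixed.
\begin{itemize}
\item With zero error, we prove a lower bound of $2h$, where $h$ is the largest number of times that added constraints can change the solution set. It holds for any number of passes and of databases. For linear constraints and a linear objective without ties, it gives the exact cost $2(K-1)$, the same as for arbitrary sets. This remains true when the task is only to find the largest of $N$ thresholds, which costs $\lceil\log K\rceil$ without privacy.
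\item With constant error, we find the tradeoff between passes and cost for thresholds. One pass costs $\Theta(K)$, and a fixed number $p\geq2$ of passes costs $K^{1/(p+1)}$ up to polylogarithmic factors, given $O(\log K)$ databases per agent. The exponents are thus $1,\frac13,\frac14,\ldots$, and $\frac12$ is skipped.
\item With error $\epsilon$ and unlimited passes, the linear problem in fixed dimension costs $\min\{K,\log(1/\epsilon)\}$ up to factors polylogarithmic in $K$, given $O(\log^2K)$ databases per agent.
\end{itemize}
The schemes with error $\epsilon$ are perfectly private against each database and may leak $\epsilon$, in total variation, to the leader. The converses do not use privacy against the leader.

For the converses, we reduce a long ring to a family of idempotent random maps, one for each possible solution set in a chain. Privacy forces all these maps to preserve the same distribution on each lane. A new constraint can then be recorded in two ways. It can erase part of the messages, which we show costs two bits of entropy. Or it can spread the messages over a larger set, which the leader can detect only with some error and at a limited rate per pass.

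Several ingredients have precedents. Changing a hidden input without changing one database's view is the basic step of PIR converses \cite{SJ}. Driving an algorithm into recurrent states by very long inputs is used for turnstile streams in \cite{LNW,AHLW}. Identity \eqref{eq:right} below is in the spirit of Friedman's weight argument for road coloring \cite{Fr}. The schemes use Shamir sharing and local multiplication of shares \cite{Sh,BGW}, random sums for computing an OR \cite{Ra}, and integer centerpoints \cite{BO}.

Section~\ref{sec:form} defines the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:prelim} develops the tools common to the converses. Sections~\ref{sec:zero}, \ref{sec:passes} and \ref{sec:unlimited} treat the three cases above, and Section~\ref{sec:conc} lists what remains open.

{\bf Notations:} We write $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. Logarithms and entropies are to base $2$, and $H_b$ is the binary entropy function. Distances between laws are in total variation. For maps $g,g'$, the product $gg'$ applies $g'$ first, and $\nu*\nu'$ is the law of $gg'$ for independent $g\sim\nu$ and $g'\sim\nu'$.

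\section{Problem Formulation}\label{sec:form}

\subsection{General Problem Setting}

An alphabet of $K\geq2$ points, a real function $f$ on it, and a family $\cF$ of its subsets are public. Agent $E_i$, $i\in[N]$, holds a set $\cP_i\in\cF$, and the intersection of these sets is promised to be non-empty. Let $\opt(\cC)$ be the set of minimizers of $f$ on $\cC$. The leader $E_1$ has to learn $\cP^*=\opt(\cP_1\cap\dots\cap\cP_N)$.

\begin{definition}[Height]\label{def:height}
The height $h$ of $(\cF,f)$ is the largest integer for which there are non-empty sets $\cC_0\supset\cC_1\supset\dots\supset\cC_h$, each an intersection of one or more members of $\cF$, such that $\opt(\cC_0),\ldots,\opt(\cC_h)$ are distinct.
\end{definition}

Two problems are of particular interest.
\begin{enumerate}
\item \textbf{Threshold problem:} The alphabet is $[0:K-1]$, $f(x)=x$, and $\cP_i=\{x:x\geq x_i\}$. The solution is $x^*=\max_ix_i$.
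\item \textbf{Linear problem:} The alphabet is the grid $[K^{1/m}]^m$ in dimension $m$, each $\cP_i$ is the set of grid points satisfying one linear inequality, and $f$ is linear and injective on the grid.
\end{enumerate}
In both, the sets $\{x:f(x)\geq v\}$ show that $h=K-1$.

\subsection{Ring Setup}

Each $E_i$ with $i\geq2$ has $n\geq2$ databases, which all store $\cP_i$ and a random variable $S_i$. The leader has private randomness $S_1$. The variables $S_1,\ldots,S_N$ are independent of each other and of the inputs.

Hop $i$ goes from $E_i$ to $E_{i+1}$, where $E_{N+1}=E_1$. In pass $q\in[p]$, a message $Q^{(q)}_{i,j}$ from a fixed finite alphabet is sent on lane $j\in[n]$ of hop $i$. The leader computes $Q^{(q)}_{1,j}$ from $\cP_1$, $S_1$ and everything it received in earlier passes. For $i\geq2$, database $j$ of $E_i$ computes $Q^{(q)}_{i,j}$ from $\cP_i$, $S_i$ and $Q^{(1)}_{i-1,j},\ldots,Q^{(q)}_{i-1,j}$. The functions and alphabets are arbitrary and may depend on $N,i,j,q$. We call $Q_{i,j}=(Q^{(q)}_{i,j})_{q\in[p]}$ the \emph{transcript} of the link. At the end, the leader computes an estimate $\hat\cP$.

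A scheme has \emph{error $\epsilon$} if, over all inputs that satisfy the promise,
\begin{align}
&[\text{reliability}] &&\PP(\hat\cP\neq\cP^*)\leq\epsilon, \label{eq:rel}\\
&[\text{privacy against a database}] &&\text{the law of $(S_i,Q_{i-1,j})$ depends only on $\cP_i$}, \label{eq:db}\\
&[\text{privacy against $E_1$}] &&\text{the law of $(S_1,Q_{N,1},\ldots,Q_{N,n})$ is within $\epsilon$}\nonumber\\
& &&\text{of a law that depends only on $(\cP_1,\cP^*)$}, \label{eq:leader}
\end{align}
where \eqref{eq:db} is required for all $i\geq2$ and $j\in[n]$. For $\epsilon=0$, these are the requirements of \cite{MU}, stated without a prior on the inputs. Unlike \cite{MU}, we do not publish the sizes $|\cP_i|$, since the size of a threshold set determines it; see Remark~\ref{rem:size}.

The cost of a hop is the sum of the logarithms of its alphabet sizes over all lanes and passes. Let $C^*(N,p,\epsilon)$ be the least total cost of a $p$-pass scheme with error $\epsilon$. We write $p=\infty$ when any finite number of passes, possibly depending on $N$, is allowed. The \emph{cost per hop} is
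\begin{align}
c_p(\epsilon)=\liminf_{N\to\infty}\frac{C^*(N,p,\epsilon)}{N},
\end{align}
with $\cF$, $f$ and $n$ held fixed. All our schemes work for every $N$.

\section{Main Results}\label{sec:results}

In all three theorems, $n\geq2$ is arbitrary and $(\cF,f)$ is any problem of height $h\geq1$, unless stated otherwise.

\begin{theorem}\label{thm:zero}
For $0\leq\epsilon\leq2^{-14h}$,
\begin{align}
2h\leq c_\infty(\epsilon)\leq c_1(0)\leq2K,
\end{align}
and $c_1(0)\leq2(K-1)$ if $f$ is injective. In particular, for the threshold and linear problems, $c_p(\epsilon)=2(K-1)$ for these $\epsilon$ and every $p\in\{1,2,\ldots,\infty\}$.
\end{theorem}

\begin{theorem}\label{thm:passes}
For $0<\epsilon<1/2$ and every integer $p\geq2$,
\begin{align}
c_1(\epsilon)\geq\big(1-H_b(\epsilon)\big)h,\qquad c_p(\epsilon)\geq\tfrac14(h+1)^{1/(p+1)}-2.
\end{align}
For the threshold problem with fixed $\epsilon$ and $p\geq2$, there is a $p$-pass scheme with error $\epsilon$ that uses $O(\log K)$ databases per agent and $O(K^{1/(p+1)}\log^2K\log\log K)$ bits per hop.
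\end{theorem}

\begin{theorem}\label{thm:unlimited}
For $0<\epsilon<1/2$,
\begin{align}
c_\infty(\epsilon)\geq\min\big\{h,\tfrac18\log(1/\epsilon)\big\}.
\end{align}
For the linear problem in fixed dimension, there is a scheme with error $\epsilon$ that uses $O(\log^2K)$ databases per agent and $\min\{K,\log(1/\epsilon)\}\cdot(\log K)^{O(1)}$ bits per hop.
\end{theorem}

The three theorems are proved in Sections~\ref{sec:zero}, \ref{sec:passes} and \ref{sec:unlimited}, respectively.

\begin{remark}\label{rem:size}
The exponential cost does not come from hiding the set sizes. Let $K=2P-1$, $f(x)=x$, and let $\cF$ consist of the intervals of $P$ points in $[K]$. The sets $[t:P]$, $t\in[P]$, give $h\geq P-1$, so $c_\infty(0)\geq K-1$.
\end{remark}

\section{Converse Preliminaries}\label{sec:prelim}

Fix $n$, $p$, $\epsilon<1/2$, a chain $\cC_0\supset\dots\supset\cC_h$ as in Definition~\ref{def:height}, and a real number $d>c_p(\epsilon)$. It suffices to prove each lower bound for $d$. We call $t\in[0:h]$ a \emph{level}.

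\subsection{The Limit Ring}

Let $A=A_1\times\dots\times A_n$ be a product of finite sets. An element $a=(a^1,\ldots,a^n)$ is a \emph{state}; it represents the transcripts of one hop. A \emph{lane map} is a map $g:A\to A$ that acts on each coordinate separately. We use the same letter for its action on each $A_j$. Given laws $\mu_j$ on $A_j$, a random state is \emph{balanced} if $a^j\sim\mu_j$ for every $j$.

When transcripts are divided into passes, a map is \emph{causal} if pass $q$ of its output depends only on passes $1,\ldots,q$ of its input. It is \emph{strictly causal} if pass $q$ depends only on passes $1,\ldots,q-1$.

\begin{lemma}\label{lem:limit}
There exist $A$ with $\log|A|\leq d$, laws $\mu_1,\ldots,\mu_n$, laws $\eta_0,\ldots,\eta_h$ on lane maps, and a random pair of maps $\rho:A\to A$, $o:A\to[0:h]$, with the following properties.
\begin{enumerate}
\item[(a)] $\eta_s*\eta_t=\eta_{\max(s,t)}$ for all $s,t$.
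\item[(b)] Let $L\geq1$ and let $\Phi_l\sim\eta_{t_l}$, $l\in[L]$, be independent of each other and of $(\rho,o)$. Almost surely, the equations
\begin{align}\label{eq:ring}
a_l=\Phi_la_{l-1}\quad(l\in[L]),\qquad a_0=\rho a_L
\end{align}
have a unique solution. Each $a_l$ is balanced, and $\PP(o(a_L)=\max_lt_l)\geq1-\epsilon$.
\item[(c)] If $p<\infty$, each $A_j$ is a product of $p$ alphabets, the maps drawn from the $\eta_t$ are causal, and $\rho$ is strictly causal.
\end{enumerate}
\end{lemma}

\begin{proof}
We only use inputs in which every set contains $\cC_h$, so the promise holds for all combinations of them. For $i\in[2:N-1]$, the transcript $Q_{i,j}$ is known to a database of $E_i$ and to a database of $E_{i+1}$. By \eqref{eq:db}, its law is a function of $\cP_i$ alone and also of $\cP_{i+1}$ alone. Hence it is the same for all our inputs.

\emph{Choice of hops.} Since $d>c_p(\epsilon)$, there are schemes with arbitrarily many hops of cost at most $d$. At such a hop there are finitely many possibilities for the sizes of the $n$ transcript alphabets and, if $p<\infty$, for their division into passes. We may therefore fix $A$ and find schemes with arbitrarily many hops in $[2:N-1]$, at least $K$ apart, whose transcript alphabets are identified with $A_1,\ldots,A_n$. We call these hops \emph{cuts}.

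For cuts $i<i'$ and fixed inputs, the agents $E_{i+1},\ldots,E_{i'}$ define a random lane map from the state at hop $i$ to the state at hop $i'$. Let $\cM_t(i,i')$ be the convex hull of its laws, over the inputs of these agents that have intersection $\cC_t$. This set is non-empty, since $\cC_t$ is an intersection of at most $K$ members of $\cF$. The agents have independent randomness, so for cuts $i<i'<i''$,
\begin{align}\label{eq:concat}
\cM_s(i',i'')*\cM_t(i,i')\subseteq\cM_{\max(s,t)}(i,i'').
\end{align}

\emph{Passage to the limit.} The non-empty compact convex sets of laws on lane maps form a compact space in the Hausdorff metric. By Ramsey's theorem, for every $k$ some scheme has $k$ cuts with two properties. For each $t$, the sets $\cM_t(i,i')$ over all pairs of these cuts are within $1/k$ of each other. For each $j$, the laws of $Q_{i,j}$ at these cuts are within $1/k$ of each other.

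In this scheme, give one fixed member of $\cF$ containing $\cC_0$ to all agents outside the stretch from the first to the last of the $k$ cuts, including the leader. For fixed randomness, these agents turn any state $b$ at the last cut into a state $\rho b$ at the first cut and an estimate $\hat\cP$. Set $o(b)=t$ if $\hat\cP=\opt(\cC_t)$, and $o(b)=0$ if there is no such $t$. Along a subsequence of $k$, the sets converge to compact convex sets $\cM_t$, the transcript laws converge to laws $\mu_j$, and the law of $(\rho,o)$ converges. By \eqref{eq:concat},
\begin{align}\label{eq:semigroup}
\cM_s*\cM_t\subseteq\cM_{\max(s,t)}.
\end{align}

We verify (b) for arbitrary laws $\nu_l\in\cM_{t_l}$. For $k>L$, divide the stretch at cuts into $L$ parts. Give the parts independent random inputs, those of part $l$ having intersection $\cC_{t_l}$, so that the law of the $l$th lane map tends to $\nu_l$. By causality, the actual execution is the unique solution of \eqref{eq:ring}. It satisfies \eqref{eq:rel}, and its transcript laws tend to the $\mu_j$. All assertions of (b) concern probabilities of events in the fixed finite set of values of $(\rho,o,\Phi_1,\ldots,\Phi_L)$, so they pass to the limit. The same holds for (c).

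\emph{Idempotents.} For a law $\nu$ on lane maps, the averages $\frac1r\sum_{l=1}^r\nu^{*l}$ converge, as for any finite Markov chain. The limit $\bar\nu$ satisfies $\nu*\bar\nu=\bar\nu$, hence $\bar\nu*\bar\nu=\bar\nu$. Choose any $\nu_t\in\cM_t$ and define
\begin{align}
\eta_0=\overline{\nu_0},\qquad\eta_t=\overline{\eta_{t-1}*\nu_t*\eta_{t-1}}.
\end{align}
Then $\eta_t\in\cM_t$ by \eqref{eq:semigroup}, convexity and compactness. Also $\eta_{t-1}*\eta_t=\eta_t*\eta_{t-1}=\eta_t$, and (a) follows by induction.
\end{proof}

With several passes, the state that enters a map depends on that map, because messages return to it around the ring. At a typical position this dependence is weak.

\begin{lemma}\label{lem:decouple}
Consider a ring \eqref{eq:ring} with at least $L$ maps. On average over $k\in[L]$, the law of $(a_{k-1},\Phi_k)$ is within $\sqrt{d/L}$ of the product of its marginals. Consequently, if $a$ is balanced and $g\sim\eta_t$ is independent of $a$, then $ga$ is balanced.
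\end{lemma}

\begin{proof}
The maps are independent and $a_{k-1}$ is a function of $a_0,\Phi_1,\ldots,\Phi_{k-1}$. Thus
\begin{align}
\sum_{k=1}^LI(\Phi_k;a_{k-1})\leq\sum_{k=1}^LI(\Phi_k;a_0|\Phi_1,\ldots,\Phi_{k-1})\leq d,
\end{align}
and the first claim follows from Pinsker's and Jensen's inequalities. Now take all maps at level $t$. Both $a^j_{k-1}$ and $\Phi_ka^j_{k-1}$ have law $\mu_j$, so the law of $ga^j$ is within $\sqrt{d/L}$ of $\mu_j$. Let $L\to\infty$.
\end{proof}

\subsection{The Cost of Erasure}

Write $\eta_t(b|a)=\PP_{g\sim\eta_t}(ga=b)$. This stochastic matrix is idempotent, and so is the corresponding matrix on each $A_j$. We use the standard structure of an idempotent stochastic matrix $P$. The states with $P(x|x)>0$ split into classes. All rows in a class are equal and have that class as their support. Every stationary law, and in particular every row of $P$, is a mixture of these class rows. Therefore $P(y|x)\leq P(y|y)$ for all $x,y$, and
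\begin{align}\label{eq:class}
P(\cdot|x)=\pi(\,\cdot\mid\text{class of }x)\quad\text{if $\pi$ is stationary and }\pi(x)>0.
\end{align}

We also use the following inequality \cite{Lin}: if $X,X'$ are independent and identically distributed on a finite set, then
\begin{align}\label{eq:gini}
\PP(X\neq X')\leq\tfrac12H(X).
\end{align}
It follows from $H_b(x)\geq4x(1-x)$ by splitting off one value at a time.

Let $g\mu_j$ be the image of $\mu_j$ under $g$. Define the \emph{retained entropy}
\begin{align}
R(g)=\sum_{j=1}^nH(g\mu_j),\qquad R_t=\E_{g\sim\eta_t}R(g).
\end{align}
Since $R(ge)\leq R(e)$, Lemma~\ref{lem:limit}(a) gives $\log|A|\geq R_0\geq R_1\geq\dots\geq R_h\geq0$. The next lemma is the main step. If level $t$ retains almost as much entropy as level $s$, then it has a non-negligible chance of leaving a typical output of level $s$ unchanged.

\begin{lemma}\label{lem:erase}
Let $s\leq t$ and $\beta>0$. If $a$ is balanced and $e\sim\eta_s$ is independent of $a$, then
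\begin{align}
\PP\big(\eta_t(ea|ea)<\beta\big)\leq\tfrac12(R_s-R_t)+\beta|A|^2.
\end{align}
\end{lemma}

\begin{proof}
The support $\cT$ of $\eta_t$ is closed under composition. We first show that, for every $j$,
\begin{align}
uv\mu_j&=u\mu_j&&\text{for all }u,v\in\cT,\label{eq:right}\\
\E_{v\sim\eta_t}[vu\mu_j]&=\mu_j&&\text{for all }u\in\cT.\label{eq:left}
\end{align}
By Lemma~\ref{lem:decouple}, $\E_v[uv\mu_j]=u\mu_j$, so $\E_vR(uv)\leq R(u)$ by concavity. Both sides have average $R_t$ over $u\sim\eta_t$. Hence equality holds for each $u\in\cT$, and strict concavity gives \eqref{eq:right}. For \eqref{eq:left}, let $P$ be the matrix of $\eta_t$ on $A_j$, for which $\mu_j$ is stationary. If $\mu_j(x)>0$, then $ux$ lies in the class of $x$, so $P(\cdot|ux)=P(\cdot|x)$. Averaging over $x\sim\mu_j$ gives \eqref{eq:left}.

Now fix $e$ in the support of $\eta_s$ and $g\in\cT$. Put
\begin{align}
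u=ge\in\cT,\qquad b=ea,\qquad y=gb,\qquad\lambda_j=u\mu_j,
\end{align}
so that $y^j\sim\lambda_j$. Draw $v\sim\eta_t$ independently of $a$. By \eqref{eq:right}, $uv\lambda_j=u(vu)\mu_j=\lambda_j$. Thus $uv$ permutes the finite support of $\lambda_j$ and preserves $\lambda_j$. Let $z^j$ be the preimage of $y^j$ under this permutation, and let $b'=evz$. Then $gb'=y$.

For each value of $v$ we have $z^j\sim\lambda_j$. By \eqref{eq:left}, $b'^j$ therefore has law $e\mu_j$, as does $b^j$. Since $gb^j=gb'^j=y^j$, the two have the same conditional law given $y^j$. They are also conditionally independent given $y^j$, because $b'^j$ is a function of $(v,y^j)$. By \eqref{eq:gini},
\begin{align}
\PP(b\neq b')\leq\tfrac12\sum_jH(b^j|y^j)=\tfrac12\big(R(e)-R(ge)\big).
\end{align}

Average over independent $e\sim\eta_s$ and $g\sim\eta_t$. Except with probability $\frac12(R_s-R_t)$, the state $ea$ lies in the image of $ev$, a map with law $\eta_t$. Let $U=\{b:\eta_t(b|b)<\beta\}$. The probability that this image meets $U$ is at most $\sum_{x\in A}\sum_{b\in U}\eta_t(b|x)\leq\beta|A|^2$.
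\end{proof}

\subsection{Comparison of Levels}

Fix levels $s\leq s'$ and $\beta>0$. Call a state $a$ \emph{good} if $\eta_{s'}(a|a)\geq\beta$. For a good $a$, the law $\pi=\eta_{s'}(\cdot|a)$ is stationary for every $\eta_t$ with $t\leq s'$. By \eqref{eq:class},
\begin{align}\label{eq:nested}
\eta_t(\cdot|a)=\pi(\cdot|\Gamma_t),\qquad a\in\Gamma_s\subseteq\dots\subseteq\Gamma_{s'},\qquad\beta\leq\pi(\Gamma_t)\leq\pi(\Gamma_{s'})=1,
\end{align}
where $\Gamma_t$ is the class of $a$ at level $t\in[s:s']$. The inclusions hold because $\eta_{t+1}(\cdot|a)$ is stationary for $\eta_t$ and positive at $a$. Thus, from a good state, the different levels produce one law conditioned on nested sets. The leader has to tell these apart.

\begin{lemma}\label{lem:test}
For every $\delta>0$ there is a random pair of maps $\sigma:A\to A$, $o:A\to[0:h]$, with $\sigma$ strictly causal if $p<\infty$, such that for all $t\in[s:s']$,
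\begin{align}
\E\sum_{b:\,o(b)\neq t}\eta_t(b|\sigma b)&\leq\epsilon,\label{eq:err}\\
\omega_t:=\E\sum_{b:\,o(b)=t,\ \sigma b\text{ good}}\eta_t(b|\sigma b)&\geq1-\epsilon-\tfrac12(R_s-R_{s'})-\beta|A|^2-\delta.\label{eq:succ}
\end{align}
\end{lemma}

\begin{proof}
Take $L\geq d/\delta^2$, and consider the ring with $\Phi_1,\ldots,\Phi_L\sim\eta_s$ and $\Phi_{L+1}\sim\eta_t$. Let $k$ be uniform on $[L]$ and independent of everything else. Set
\begin{align}
\sigma=\Phi_k\cdots\Phi_1\rho,\qquad\Psi=\Phi_{L+1}\cdots\Phi_{k+1}.
\end{align}
The law of $(\sigma,o)$ does not depend on $t$, and $\Psi\sim\eta_t$ is independent of $(\sigma,o)$. The final state $a_{L+1}$ is the unique fixed point of $\Psi\sigma$, so
\begin{align}
\PP(a_{L+1}=b\mid\sigma,o)=\eta_t(b|\sigma b).
\end{align}
Lemma~\ref{lem:limit}(b) now gives \eqref{eq:err}. Moreover, $\sigma a_{L+1}=\Phi_ka_{k-1}$. By Lemmas~\ref{lem:decouple} and \ref{lem:erase}, this state fails to be good with probability at most $\frac12(R_s-R_{s'})+\beta|A|^2+\delta$. This gives \eqref{eq:succ}.
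\end{proof}

\section{The Case of Zero or Exponentially Small Error}\label{sec:zero}

\subsection{Proposed Scheme}

We run the ring PSI scheme of \cite{MU} over $\mathbb{F}_2$, and hide the non-optimal points at the last agent by a randomized encoding in the style of \cite{IK}. Let $X_i$ be the incidence vector of $\cP_i$, let $\circ$ denote the entrywise product, and let $r_i$ be a uniform vector chosen by $E_i$.

\paragraph{Query and Answer Generation:} The leader sends $r_1$ on lane $1$ and $r_1+X_1$ on lane $2$. For $1<i<N$, a database of $E_i$ that receives $Q$ forwards $Q\circ X_i+r_i$. The databases of $E_N$ return $M(Q\circ X_N)+r_N$. Here $M$ is a common random binary matrix with ones on the diagonal, independent uniform entries $M(x,y)$ where $f(y)<f(x)$, and zeros elsewhere.

The answers add up to $MX_\cap$, where $X_\cap=X_1\circ\dots\circ X_N$. This vector equals $X_\cap$ at the points whose value is at most the optimal value, and is uniform at the remaining points. Hence $\cP^*$ is the set of minimizers of $f$ on its support.

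\paragraph{Proof of Privacy:} Each database receives a uniform vector that is independent of its own randomness. The leader receives a fresh additive sharing of $MX_\cap$, whose law depends only on $\cP^*$.

\paragraph{Communication Cost:} Each hop carries $2K$ bits. If $f$ is injective, we omit the coordinate of the worst point. By the promise, this point is the solution exactly when the answers add up to zero. The cost is then $2(K-1)$.

\subsection{Proof of the Converse}

Apply Lemma~\ref{lem:test} with $s=t$ and $s'=t+1$. For good $a$, \eqref{eq:nested} gives $\eta_t(b|a)\leq\eta_{t+1}(b|a)/\beta$. Together with \eqref{eq:err} at level $t+1$, this shows $\omega_t\leq\epsilon/\beta$. Letting $\delta\to0$ in \eqref{eq:succ},
\begin{align}
\tfrac12(R_t-R_{t+1})\geq1-\epsilon-\inf_{\beta>0}\Big(\frac\epsilon\beta+\beta|A|^2\Big)\geq1-3\sqrt\epsilon\,|A|.
\end{align}
Summing over $t\in[0:h-1]$, we obtain
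\begin{align}\label{eq:main}
\log|A|\geq2h\big(1-3\sqrt\epsilon\,|A|\big).
\end{align}
Let $\epsilon\leq2^{-14h}$ and suppose that $|A|\leq4^h-1$. The left side of \eqref{eq:main} is then less than $2h-4^{-h}$. The right side is at least $2h-6h\,2^{-5h}$, which exceeds $2h-4^{-h}$ since $6h<8^h$. This contradiction shows that $d\geq\log|A|\geq2h$, and completes the proof of Theorem~\ref{thm:zero}.

\begin{remark}
The separation of the lanes is essential. Suppose that database $2$ of $E_i$ may also send to database $1$ of $E_{i+1}$, and that the databases of $E_i$ hold additive shares of the bits of $\max(x_1,\ldots,x_{i-1})$. With a private simultaneous messages protocol \cite{FKN,IK}, they can reveal to the next database $1$ only the new maximum masked by a fresh pad, and send the pad to the next database $2$. Each masked bit has a formula of size $(\log K)^{O(1)}$. The threshold problem then has a one-pass zero-error scheme with $(\log K)^{O(1)}$ bits per hop.
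\end{remark}

\section{The Case of Constant Error and $p$ Passes}\label{sec:passes}

\subsection{Scheme Preliminaries}\label{sec:registers}

Take a field of characteristic $2$ whose size is in $[n+1:2n]$, with distinct non-zero elements $\alpha_1,\ldots,\alpha_n$. A \emph{register} is a polynomial whose constant term is a bit, its \emph{value}. Lane $j$ holds the evaluation at $\alpha_j$ \cite{Sh}. The databases of an agent can add and multiply registers locally, with coefficients that depend on the agent's input and randomness. Multiplication adds the degrees. We choose $n$ larger than all degrees that occur, and follow three rules.
\begin{enumerate}
\item Before sending a register to databases, the sender adds a fresh uniform polynomial of degree at most $1$ with constant term zero. Each symbol that a database receives is then uniform given its randomness and all that it received before. This proves \eqref{eq:db}.
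\item To \emph{open} a register, $E_N$ adds a uniform polynomial of degree less than $n$ with constant term zero, and sends the result to the leader. It sends nothing else. The leader's view can thus be generated from its input and the opened values.
\item The leader sends an encoding of its own input in registers of degree $1$. Agent $E_2$ uses them to perform the leader's step, with fresh randomness, before its own step. We may therefore describe a pass as $N$ steps of the same form.
\end{enumerate}

\subsection{Scheme Description}

Let $p\geq2$, $B=\lceil K^{1/(p+1)}\rceil$ and $\ell=\lceil\log(pB/\epsilon)\rceil$. Write each threshold in base $B$ with digits $x_i(1),\ldots,x_i(p+1)$, most significant first. Finding one digit of $x^*$ per pass is straightforward. The point of the scheme is to find three digits in the first two passes.

\begin{example}
Let $B=10$, and let the thresholds be $479,732,690,758,751$ in ring order. The first pass finds the first digit $7$. In the same pass, each agent whose first digit is at least all earlier ones adds a record of its second digit to a hidden sum. This excludes $690$, but includes the unwanted $479$. The agent holding $732$ is the first with first digit $7$, and the sum that reached it contains exactly the unwanted records. In the second pass it cancels them. The corrected sum determines the second digit $5$, and is available in shared form to all later agents. The agents holding $758$ and $751$ can therefore report their third digits in that same pass.
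\end{example}

\paragraph{Assignment of Randomness:} For $r\in[2:p+1]$, step $i$ uses an independent $B\times\ell$ binary matrix $Z_{i,r}$. Its rows $1,\ldots,x_i(r)$ are uniform and its other rows are zero. Let $Y_r$ be the sum of $Z_{i,r}$ over those $i$ for which $x_i$ agrees with $x^*$ in the first $r-1$ digits. The matrices $Y_r$ are independent. Rows $1,\ldots,x^*(r)$ of $Y_r$ are uniform and the others are zero. Let $\mathcal{E}$ be the event that none of these uniform rows is zero. Then $\PP(\mathcal{E})\geq1-pB2^{-\ell}\geq1-\epsilon$, and on $\mathcal{E}$ the number of non-zero rows of $Y_r$ is $x^*(r)$. Let $i^*$ be the first agent with $x_i(1)=x^*(1)$.

\paragraph{First Pass:} Registers $u_0,\ldots,u_B$ start at $1$. A $B\times\ell$ matrix $w$ of registers starts at a uniform value chosen by $E_2$. In step $i$, with $k=x_i(1)$, the databases save $\hat u_i=u_k$ and $\hat w_i=w$, and then set
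\begin{align}
w\leftarrow w+u_{k+1}Z_{i,2},\qquad u_0,\ldots,u_k\leftarrow0.
\end{align}
Before each step, $u_k=1$ exactly when all earlier first digits are less than $k$. The final $u$ and the final matrix $w^{\rm fin}$ are opened, and $u$ reveals $x^*(1)$. From step $i^*$ on, exactly the agents with first digit $x^*(1)$ add to $w$. Therefore
\begin{align}\label{eq:cancel}
w^{\rm fin}+\hat w_{i^*}=Y_2.
\end{align}

\paragraph{Second Pass:} The leader shares the indicator vector $z$ of $x^*(1)$, and matrices $D=w^{\rm fin}$ and $v=0$. In step $i$, with $k=x_i(1)$, the databases perform, in this order,
\begin{align}
D\leftarrow D+z_k\hat u_i\hat w_i,\qquad v\leftarrow v+z_k\prod_{l=1}^{\ell}\big(1+D_{x_i(2)+1,\,l}\big)\,Z_{i,3}.
\end{align}
The product $z_k\hat u_i$ equals $1$ exactly for $i=i^*$. By \eqref{eq:cancel}, $D=Y_2$ at every update of $v$ with $z_k=1$. On $\mathcal{E}$, for such an agent, row $x_i(2)+1$ of $Y_2$ is zero exactly when $x_i(2)=x^*(2)$. The final values of $D$ and $v$ are then $Y_2$ and $Y_3$. Both are opened.

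\paragraph{Later Passes:} In pass $q\geq3$, the leader shares the indicator vectors $z^{(1)},\ldots,z^{(q)}$ of the digits it has found. Step $i$ adds $\prod_{r=1}^qz^{(r)}_{x_i(r)}\,Z_{i,q+1}$ to a matrix that starts at zero. The matrix is opened, and on $\mathcal{E}$ it equals $Y_{q+1}$.

\paragraph{Proof of Reliability and Privacy:} On $\mathcal{E}$, the leader obtains $x^*$, and the opened values are $(u,w^{\rm fin},Y_2,\ldots,Y_{p+1})$. The law of this tuple depends only on $x^*$, because the initial value of $w$ makes $w^{\rm fin}$ uniform and independent of the rest. This proves \eqref{eq:rel} and \eqref{eq:leader}.

\paragraph{Communication Cost:} The leader encodes its input by the indicator vectors of its digits. Each update in its step is a sum over the possible digits, weighted by products of at most $p+1$ indicator entries. No update multiplies the register being updated by another register, so degrees do not grow with $N$. The registers $u,w,D$ have constant degree, and the others have degree $O(\ell+p)$. Hence $n=O(\ell+p)$ suffices. Each pass carries $O(B(\ell+p))$ registers of $O(n\log n)$ bits. For fixed $p$ and $\epsilon$, the total is $O(K^{1/(p+1)}\log^2K\log\log K)$ bits per hop.

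\subsection{Proof of the Converse for $p=1$}

Here $\rho$ is a constant map, so the balanced state $a=a_0$ is a function of $W=(\rho,o)$. All maps below are drawn independently of each other and of $W$. Define
\begin{align}
J_t=H(e\Phi a\mid e,W),\qquad e,\Phi\sim\eta_t.
\end{align}
Since $\Phi a$ is balanced, $0\leq J_t\leq R_t$.

Fix $t<h$. Let $\xi$ be a fair bit, draw $\Phi\sim\eta_{t+\xi}$, and put $z=\Phi a$, which is balanced. Let $e\sim\eta_t$ and $g,g'\sim\eta_{t+1}$. We bound $H(ez|e,W)$ from both sides.

By Lemma~\ref{lem:limit}(b), $o(ez)=t+\xi$ with probability at least $1-\epsilon$. Fano's inequality gives $I(\xi;ez|e,W)\geq1-H_b(\epsilon)$. Given $\xi=0$, the conditional entropy of $ez$ is $J_t$. Given $\xi=1$, it is at least $H(gez|g,e,W,\xi=1)=J_{t+1}$. Thus
\begin{align}\label{eq:low}
H(ez|e,W)\geq1-H_b(\epsilon)+\tfrac12(J_t+J_{t+1}).
\end{align}

Next, $ge$ and $gg'$ have the same law, and $g'\Phi\sim\eta_{t+1}$ for both values of $\xi$. Hence
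\begin{align}
H(gez|g,e,W)=H(gg'z|g,g',W)\leq H(gg'z|g,W)=J_{t+1}.
\end{align}
Since $z$ is balanced, we also have
\begin{align}
H(ez|gez,g,e,W)\leq\sum_jH(ez^j|gez^j,g,e)=R_t-R_{t+1}.
\end{align}
Adding these two bounds gives $H(ez|e,W)\leq J_{t+1}+R_t-R_{t+1}$. We compare with \eqref{eq:low} and sum over $t$:
\begin{align}
\big(1-H_b(\epsilon)\big)h\leq\tfrac12(J_h-J_0)+R_0-R_h\leq R_0\leq d.
\end{align}

\subsection{Proof of the Converse for $p\geq2$}

Group the levels by the value of $\lfloor4R_t\rfloor$. One group is an interval $I=[s:s']$ with
\begin{align}\label{eq:interval}
|I|\geq\frac{h+1}{4d+1},\qquad R_s-R_{s'}<\tfrac14.
\end{align}
Lemma~\ref{lem:test} with $\beta=1/(16|A|^2)$ and $\delta=1/16$ gives $\omega_t\geq1/4$ for every $t\in I$. Each $b$ has only one output $o(b)$, so
\begin{align}\label{eq:count}
\frac{|I|}4\leq\E\sum_{b:\,\sigma b\text{ good}}\ \max_{t\in I}\eta_t(b|\sigma b).
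\end{align}
We show that the sum is at most $\kappa^p$ for every strictly causal $\sigma$, where $\kappa=1+\ln(1/\beta)\leq2d+4$.

By causality, all maps act on the \emph{$q$-prefixes} of states, which consist of the first $q$ passes, and Lemma~\ref{lem:limit}(a) holds for these actions. Call a prefix $x$ good if $\eta_{s'}(x|x)\geq\beta$. Then \eqref{eq:nested} holds for good prefixes, and every prefix of a good prefix is good. For a prefix $y$, define
\begin{align}
\psi(y)=\begin{cases}\max_{t\in I}\eta_t(y|\sigma y),&\text{if $\sigma y$ is good},\\0,&\text{otherwise}.\end{cases}
\end{align}
The empty prefix has $\psi=1$. It suffices to prove that, for a $(q-1)$-prefix $y'$ and the set $Y$ of its extensions by one pass,
\begin{align}\label{eq:step}
\sum_{y\in Y}\psi(y)\leq\kappa\,\psi(y').
\end{align}

By strict causality, $x=\sigma y$ is the same for all $y\in Y$. If $x$ is not good, there is nothing to prove. Otherwise $\sigma y'$ is good as well. Take $\pi$ and $\Gamma_t$ from \eqref{eq:nested} at $x$. For every $t\in I$,
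\begin{align}\label{eq:fiber}
\frac{\pi(Y\cap\Gamma_t)}{\pi(\Gamma_t)}=\eta_t(y'|\sigma y')\leq\psi(y').
\end{align}
In particular, $\pi(Y)\leq\psi(y')$. For $y\in\Gamma_{s'}$, let $r(y)\in[\beta,1]$ be the $\pi$-measure of the smallest $\Gamma_t$ that contains $y$. Then $\psi(y)=\pi(y)/r(y)$ on $Y\cap\Gamma_{s'}$, and $\psi=0$ on the rest of $Y$. For each $\theta$, the set $\{r\leq\theta\}$ is either empty or a class $\Gamma_t$ of measure at most $\theta$. Using $1/r=1+\int_r^1\theta^{-2}\,\mathrm{d}\theta$ and \eqref{eq:fiber},
\begin{align}
\sum_{y\in Y}\psi(y)=\pi(Y)+\int_\beta^1\frac{\pi(Y\cap\{r\leq\theta\})}{\theta^2}\,\mathrm{d}\theta\leq\psi(y')\Big(1+\int_\beta^1\frac{\mathrm{d}\theta}\theta\Big),
\end{align}
which is \eqref{eq:step}. Combining with \eqref{eq:interval} and \eqref{eq:count},
\begin{align}
h+1\leq4(4d+1)(2d+4)^p\leq8(2d+4)^{p+1}.
\end{align}
For $p\geq2$ this gives $d\geq\frac14(h+1)^{1/(p+1)}-2$, and completes the proof of Theorem~\ref{thm:passes}.

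\section{The Case of Unlimited Passes}\label{sec:unlimited}

\subsection{Scheme Description}

An \emph{OR-query} names a subfamily of $\cF$ and asks whether some agent's set belongs to it. We first solve the linear problem with few OR-queries, using the centerpoint method of \cite{BO}. We then hide the queries and their answers.

\paragraph{Search Without Privacy:} Doignon's theorem \cite{Do} states that finitely many convex sets in $\mathbb{R}^m$ have a common integer point whenever every $2^m$ or fewer of them do. Let $V$ be a non-empty set of grid points, and consider the convex hulls of its subsets with more than $(1-2^{-m})|V|$ points. Any $2^m$ of them share a point of $V$, so all of them share a grid point $z$. Every open or closed halfspace containing $z$ contains at least $2^{-m}|V|$ points of $V$, since otherwise its complement would contain one of these hulls.

Start with $V$ equal to the grid, and ask whether some agent excludes $z$. If so, find such an agent's set by binary search in $\cF$, and intersect $V$ with it. If not, record $z$ and delete from $V$ all $x$ with $f(x)\geq f(z)$. Repeat with the new $V$. Each iteration deletes at least a $2^{-m}$ fraction of $V$, so $V$ is empty after $O(\log K)$ iterations. The optimal point is deleted only when it is recorded, so it is the best recorded point. Since halfspaces cut out $K^{O(m)}$ subsets of the grid, the search takes $T=O(\log^2K)$ OR-queries. We pad it to exactly $T$ queries. Without privacy, each query costs two bits per hop, namely the previous answer and the running OR.

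\paragraph{Carrying Registers Between Passes:} We use the registers of Section~\ref{sec:registers}. To carry a value into the next pass, $E_2$ puts a fresh uniform bit in an extra register. Agent $E_N$ opens the sum of the two registers, the leader shares this sum anew, and $E_2$ subtracts its bit. The value now has degree $1$, and the leader has seen only a uniform bit.

\paragraph{Query and Answer Generation:} Let $\ell=\lceil\log(T/\epsilon)\rceil$, and suppose that the answers to the earlier queries are held in registers of degree $1$. Whether $\cP_i$ belongs to the next query is a Boolean function of these answers, hence a polynomial of degree at most $T$. Step $i$ evaluates this polynomial, multiplies it by a fresh uniform vector in $\mathbb{F}_2^\ell$, and adds the result to a vector $v$ that starts at zero. The leader encodes its input by the binary index of its set in $\cF$, so its step has degree at most $T+\lceil\log|\cF|\rceil$.

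At the end of the pass, $v$ is zero if the answer is no, and uniform otherwise. In $\lceil\log\ell\rceil$ further passes, $E_2$ replaces the entries of $v$ in pairs by their ORs, until one register holds the answer. After $T$ queries, a last pass computes and opens the bits of the solution, which are polynomials of degree at most $T$ in the answers.

\paragraph{Proof of Reliability and Privacy:} Some query is answered wrongly with probability at most $T2^{-\ell}\leq\epsilon$. Apart from the output, all opened values are independent uniform bits. This proves \eqref{eq:rel} and \eqref{eq:leader}.

\paragraph{Communication Cost:} The scheme needs $n=O(\log^2K)$ databases. It makes $O(T\log(2\ell))$ passes with $O(T+\ell)$ registers each. If $\log(1/\epsilon)\leq K$, the cost per hop is $\log(1/\epsilon)\cdot(\log K)^{O(1)}$. Otherwise we use the scheme of Section~\ref{sec:zero}.

\subsection{Proof of the Converse}

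Inequality \eqref{eq:main} holds for every $\epsilon<1/2$. If $3\sqrt\epsilon\,|A|\leq1/2$, it gives $d\geq h$. Otherwise $d\geq\frac12\log(1/\epsilon)-3$. Also $d\geq1$: if $|A|=1$, the output in Lemma~\ref{lem:limit}(b) would have the same law at levels $0$ and $1$, which contradicts $\epsilon<1/2$. Since $\max\{1,x/2-3\}\geq x/8$ for all $x$, Theorem~\ref{thm:unlimited} follows.

\section{Conclusion}\label{sec:conc}

On a long ring with zero error, linear constraints are as expensive as arbitrary feasible sets, for a linear objective without ties. Two additive shares of a binary incidence vector are optimal, and neither more passes nor more databases reduce the cost. Structure becomes useful once both error and interaction are allowed. With polylogarithmically many databases, we determined the resulting cost up to polylogarithmic factors: as a function of the number of passes for thresholds, and as a function of the error for the linear problem in fixed dimension.

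Three questions remain open. First, Lemma~\ref{lem:limit} relies on Ramsey's theorem and compactness, so our converses give no useful bound on how large $N$ must be. In particular, they do not determine the cost when $N$ is polynomial in $K$. Second, the exponent $1/(p+1)$ is attained with $O(\log K)$ databases, and we do not know whether two suffice. Third, our converses concern fixed message lengths and randomness that is independent across agents. We have not determined the expected cost of variable-length schemes, or how much randomness the agents must share to avoid the exponential cost.

\end{document}
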